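# Hoffman sets, well-behaved functions and global error bounds for separable and conic inequalities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Hoffman [8] proved that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. For convex inequalities such a global error bound follows from Slater's condition when the solution set is bounded (Robinson [22]). Otherwise it may fail, even for two convex polynomials; see Shironin's example in [11].

The unbounded case has been approached in two ways. The first is to impose a condition at infinity on the whole system, as in [6], [9], [10]. Zălinescu [26] compared such conditions in Banach spaces and related them to weak sharp minima and to the well-behaved functions of Auslender and Crouzeix [1]. The second is to find classes of functions which need no condition at infinity. The main known class is that of convex quadratic functions. For these, Slater's condition gives the bound (Luo and Luo [15]), Abadie's condition characterizes it (W. Li [12]), and a global Hölder bound always holds (Wang and Pang [25]). Under Slater's condition, G. Li [11] treated systems of convex polynomials bounded from below, and single inequalities given by a convex polynomial or by a function separable in the coordinates. See also [18] and the survey [19].

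We determine the largest class which needs no condition at infinity. In finite dimensions, *a strictly feasible system of finitely many real-valued convex inequalities has a global error bound as soon as every strictly feasible pair, formed by one of its inequalities and one arbitrary affine inequality, has one* (Theorem 4.1). The corresponding sets are those on which every linear form is well-behaved. They are stable under the usual operations (Section 2), and there is a parallel result without any qualification condition (Section 3).

Every closed convex subset of the plane belongs to this class. This yields an extension of Hoffman's theorem to all consistent systems

$$\sum_{j=1}^N\varphi_{ij}(\langle x,a_j\rangle)\le 0,\qquad 1\le i\le m,$$

on a normed space, where the $a_j$ are arbitrary continuous linear forms and the $\varphi_{ij}:\mathbb R\to\mathbb R$ are arbitrary convex functions (Theorem 4.4):

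- the linear global bound holds if and only if the basic constraint qualification holds, and in particular under Slater's condition;
- a global bound with some modulus always holds;
- the modulus is of Hölder type when the $\varphi_{ij}$ are analytic.

Convex quadratic systems, geometric programs and $\ell_p$-programs are special cases.

Nonpolyhedral cones lie outside the class. For systems over amenable cones we give a separate necessary and sufficient condition (Theorem 5.1). In particular, a strictly feasible linear matrix inequality has a global error bound exactly when the adjoint map sends the semidefinite cone onto a closed set.

Unless otherwise stated, $X$ and $Y$ are Euclidean spaces. We write $U_X$ for the closed unit ball, $\Gamma(X)$ for the proper lower semicontinuous convex functions, $[f\le t]$ for a level set, and $\gamma_+:=\max(\gamma,0)$. For a nonempty closed convex set $C$, the symbols $d_C=d(\cdot,C)$, $\iota_C$, $\sigma_C$, $C_\infty$, $\operatorname{ri}C$ and $N(C,x)$ denote its distance, indicator and support functions, recession cone, relative interior and normal cone. For $x\in C$ we have

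$$\partial d_C(x)=U_X\cap N(C,x),\qquad \langle y-x,u\rangle\le\|u\|\,d_C(y)\quad\forall\,y\in X,\ \forall\,u\in N(C,x).\tag{1}$$

A function $f\in\Gamma(X)$ is *well-behaved*, written $f\in\mathcal F$, if $d(0,\partial f(x_k))\to0$ implies $f(x_k)\to\inf f$. We use two results from [26, Prop. 3.5, Th. 3.8]. For $t>\inf f$,

$$l_f(t):=\inf\left\{\frac{f(x)-t}{d(x,[f\le t])}\;\middle|\;x\in\operatorname{dom}f\setminus[f\le t]\right\}=d\big(0,\partial f(X\setminus[f\le t])\big),\tag{2}$$

and

$$f\in\mathcal F\ \Leftrightarrow\ l_f(t)>0\quad\forall\,t>\inf f.\tag{3}$$

Let $C_1,\dots,C_m$ be closed convex sets with intersection $S\ne\emptyset$. Following [2], the family is *linearly regular* if $d_S\le\alpha\max_i d_{C_i}$ on $X$ for some $\alpha>0$. It is *regular* if $\max_i d_{C_i}(x_k)\to0$ implies $d_S(x_k)\to0$, for every sequence $(x_k)$, bounded or not. By projecting, it suffices to test sequences lying in one fixed member of the family.

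Hoffman's theorem states that for $a_1,\dots,a_N\in X$ there is $\kappa>0$ such that

$$d_P(x)\le\kappa\max_j\,[\langle x,a_j\rangle-c_j]_+\quad\forall\,x\in X\tag{4}$$

whenever $P=\{y\mid\langle y,a_j\rangle\le c_j\ \forall j\}$ is nonempty. Thus finitely many polyhedra with a common point are linearly regular.

## 2 Hoffman sets

Let $C\subset X$ be nonempty, closed and convex. For $u\in X$ and $t<\sigma_C(u)$ put $C(u,t):=\{x\in C\mid\langle x,u\rangle\ge t\}$. The value $\sigma_C(u)=\infty$ is allowed throughout.

**Theorem 2.1** The following statements are equivalent:

(i) $\iota_C-\langle\cdot,u\rangle\in\mathcal F$ for every $u\in X$;

(ii) if $x_k\in C$, $u_k\in N(C,x_k)$ and $u_k\to u$, then $\langle x_k,u\rangle\to\sigma_C(u)$;

(iii) $\forall u\in X,\ \forall t<\sigma_C(u),\ \exists\alpha>0,\ \forall x\in C:\ d(x,C(u,t))\le\alpha\,[t-\langle x,u\rangle]_+$;

(iv) $\{C,H\}$ is regular for every hyperplane $H$ which meets $\operatorname{ri}C$;

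(v) $\forall u\in X,\ \forall t<\sigma_C(u),\ \exists\delta>0,\ \forall w\in\delta U_X:\ \sigma_C(u+2w)\le2\sigma_C(u+w)-t$.

**Proof.** The function $f:=\iota_C-\langle\cdot,u\rangle$ satisfies $\partial f(x)=N(C,x)-u$, $\inf f=-\sigma_C(u)$ and $[f\le-t]=C(u,t)$. Hence (i) $\Leftrightarrow$ (ii) by definition, and (i) $\Leftrightarrow$ (iii) by (3).

(iii) $\Rightarrow$ (iv) Let $H=\{x\mid\langle x,u\rangle=t\}$. We may assume that $C\not\subset H$, so that $-\sigma_C(-u)<t<\sigma_C(u)$. If $x\in C$ and $\langle x,u\rangle\le t$, every segment from $x$ to $C(u,t)$ meets $H$. Hence $d(x,C\cap H)=d(x,C(u,t))$. On the other side of $H$ the same holds with $C(-u,-t)$. Now apply (iii) to both slices.

(iv) $\Rightarrow$ (ii) Suppose that (ii) fails. Passing to a subsequence, $\langle x_k,u\rangle\le s<t<\sigma_C(u)$ for all $k$ and some $s,t\in\mathbb R$. The hyperplane $H:=\{x\mid\langle x,u\rangle=t\}$ has points of $C$ strictly on both sides, so it meets $\operatorname{ri}C$. By (iv) there is $\varepsilon\in\,]0,t-s[$ such that $d(y,C\cap H)\le1$ for all $y\in C$ with $\langle y,u\rangle=t-\varepsilon$.

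Let $p_k$ be the projection of $x_k$ on $C\cap H$, and let $\tau_k:=t-\langle x_k,u\rangle>\varepsilon$. The point $p_k+(\varepsilon/\tau_k)(x_k-p_k)$ is such a $y$, and its projection is also $p_k$. Therefore $\|x_k-p_k\|\le\tau_k/\varepsilon$, and

$$\tau_k=\langle p_k-x_k,u\rangle\le\langle p_k-x_k,u-u_k\rangle\le\varepsilon^{-1}\tau_k\|u-u_k\|.$$

This contradicts $u_k\to u$.

(iii) $\Rightarrow$ (v) Let $\|w\|\le1/(2\alpha)$ and $x\in C$, and let $p$ be the projection of $x$ on $C(u,t)$. Then $\langle p-x,u\rangle\ge[t-\langle x,u\rangle]_+\ge\|p-x\|/\alpha$. Consequently

$$\langle x,u+2w\rangle\le\langle p,u+2w\rangle=2\langle p,u+w\rangle-\langle p,u\rangle\le2\sigma_C(u+w)-t.$$

(v) $\Rightarrow$ (ii) Fix $t<\sigma_C(u)$ and take $w=u_k-u$. Since $\sigma_C(u_k)=\langle x_k,u_k\rangle$, for large $k$ we get $\langle x_k,2u_k-u\rangle\le2\langle x_k,u_k\rangle-t$. This says that $\langle x_k,u\rangle\ge t$. □

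We call $C$ a *Hoffman set* if it satisfies these conditions. By (iii), the property is invariant under translations and does not depend on the ambient space. By (ii), it passes to Cartesian products.

**Corollary 2.2** Nonempty polyhedra, compact convex sets and closed convex subsets of $\mathbb R^2$ are Hoffman sets. The recession cone of a Hoffman set is polyhedral.

**Proof.** Condition (iv) holds for polyhedra by (4), and for compact sets by compactness. Let $C\subset\mathbb R^2$ and let $H$ be any line meeting $C$. The restriction of $d_C$ to $H$ is a nonnegative convex function of one variable, vanishing exactly on the interval $C\cap H$. It increases as one moves away from this interval, so $\{C,H\}$ is regular.

Now let $C$ be a Hoffman set and let $B:=\operatorname{cl}(\operatorname{dom}\sigma_C)$, the polar cone of $C_\infty$. By (v) and a passage to the closure, for every $u\in B$ we have $2v-u\in B$ for all $v\in B$ near $u$. The pointed cone $B_0:=B\cap(B\cap-B)^\perp$ inherits this property.

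If $B_0$ had infinitely many extreme rays, there would be unit generators $v_k\to u$ of such rays with $v_k\neq u$. For large $k$, the equality $v_k=\frac12u+\frac12(2v_k-u)$ would force $u=v_k$. Hence $B_0$, $B$ and $C_\infty$ are polyhedral. □

Condition (iv) involves one set and one hyperplane. The next theorem shows that it controls finite families.

**Theorem 2.3** Let $C_1,\dots,C_m$ be Hoffman sets and let $P$ be a polyhedron such that $P\cap\operatorname{ri}C_1\cap\dots\cap\operatorname{ri}C_m\ne\emptyset$. Then $\{P,C_1,\dots,C_m\}$ is linearly regular, and its intersection $S$ is a Hoffman set.

**Proof.** We may assume that $0$ belongs to $P$ and to every $\operatorname{ri}C_i$. Put $L_i:=\operatorname{span}C_i$. Replace $C_i$ by $C_i+L_i^\perp$, and $P$ by $C_0:=P\cap L_1\cap\dots\cap L_m$. The new sets are Hoffman sets and have the same intersection. By (4), the distances to them are bounded by a multiple of the largest distance to the old ones. So we may assume that $0\in C_0$ and $\rho U_X\subset C_i$ for $1\le i\le m$, where $\rho>0$. By [23, Cor. 23.8.1],

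$$N(S,x)=N(C_0,x)+\dots+N(C_m,x)\quad\forall\,x\in S.\tag{5}$$

We claim that there is $\alpha>0$ such that

$$\sum_{i=0}^m\|u^i\|\le\alpha\Big\|\sum_{i=0}^mu^i\Big\|\qquad\forall\,x\in S,\ \forall\,u^i\in N(C_i,x).\tag{6}$$

Otherwise there are $x_k\in S$ and $u^i_k\in N(C_i,x_k)$ with $u_k^i\to u^i$, $\sum_i\|u^i\|=1$ and $\sum_iu^i=0$. All the functions $\sigma_{C_i}$ are nonnegative, and Theorem 2.1(ii) gives

$$0=\sum_{i=0}^m\langle x_k,u^i\rangle\ \longrightarrow\ \sum_{i=0}^m\sigma_{C_i}(u^i)\ge\rho\sum_{i=1}^m\|u^i\|.$$

Hence $u^1=\dots=u^m=0$, and then $u^0=0$. This contradiction proves (6).

Let $y\in X$ and let $x$ be its projection on $S$. Write $y-x=\sum_iu^i$ according to (5). By (1) and (6),

$$\|y-x\|^2=\sum_i\langle y-x,u^i\rangle\le\sum_i\|u^i\|\,d_{C_i}(y)\le\alpha\|y-x\|\max_i d_{C_i}(y).$$

This is linear regularity.

Finally, let $u_k\in N(S,x_k)$ with $u_k\to u$, and write $u_k=\sum_iu_k^i$ according to (5). By (6), every subsequence has a further subsequence along which each $u^i_k$ converges, say to $u^i$. Along it, $\langle x_k,u\rangle\to\sum_i\sigma_{C_i}(u^i)\ge\sigma_S(u)$. Since $\langle x_k,u\rangle\le\sigma_S(u)$, the set $S$ satisfies Theorem 2.1(ii). □

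**Corollary 2.4** (a) The Hoffman sets form the largest class of nonempty closed convex subsets of $X$ which contains the hyperplanes and in which every finite family whose relative interiors have a common point is linearly regular.

(b) Let $A:X\to Y$ be affine. If $C\subset X$ is a Hoffman set, so is $\operatorname{cl}A(C)$. If $D\subset Y$ is a Hoffman set and $A(X)\cap\operatorname{ri}D\ne\emptyset$, so is $A^{-1}(D)$.

**Proof.** (a) follows from Theorem 2.3 and Theorem 2.1(iv).

(b) We may take $A$ linear. Put $E:=\operatorname{cl}A(C)$ and let $t<\sigma_E(v)=\sigma_C(A^*v)$. For $x\in C$,

$$d(Ax,E(v,t))\le\|A\|\,d(x,C(A^*v,t))\le\alpha\|A\|\,[t-\langle Ax,v\rangle]_+ .$$

By continuity, $E$ satisfies Theorem 2.1(iii). The set $A^{-1}(D)$ is the projection on $X$ of $(X\times D)\cap\operatorname{gr}A$, to which Theorem 2.3 applies. □

We call a convex function $f:X\to\mathbb R$ a *Hoffman function* if its epigraph is a Hoffman set. We call it *separable* if $f=\sum_{j=1}^N\varphi_j(\langle\cdot,a_j\rangle)$ with $\varphi_j:\mathbb R\to\mathbb R$ convex. The $a_j$ need not be linearly independent.

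**Proposition 2.5** (a) The class of Hoffman functions is stable under affine substitutions, finite sums, finite maxima, and left composition with nondecreasing convex functions $\mathbb R\to\mathbb R$.

(b) It contains the finite polyhedral functions and the separable functions.

(c) It contains $\varphi\circ\nu$ whenever $\nu$ is a norm on $X$ and $\varphi:\mathbb R\to\mathbb R$ is convex and nondecreasing, with $\varphi(s)/s\to\infty$ as $s\to\infty$.

**Proof.** Finite polyhedral functions and finite convex functions of one variable are Hoffman functions by Corollary 2.2. Affine substitutions are covered by Corollary 2.4(b).

Let $f_1,\dots,f_m$ and $g:\mathbb R^m\to\mathbb R$ be Hoffman functions, with $g$ nondecreasing in each variable. The epigraph of $g(f_1,\dots,f_m)$ is a projection of

$$\{(x,s,t)\mid f_i(x)\le s_i\ \ (1\le i\le m),\ \ g(s)\le t\}.$$

This is an intersection of Hoffman sets with a common interior point. Theorem 2.3 and Corollary 2.4(b) now give (a), and (b) follows.

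(c) We check Theorem 2.1(ii) for the epigraph of $f:=\varphi\circ\nu$. Only nonzero limits of normals matter, so consider normals $s_k(v_k,-1)\to(v,-s)\ne0$ at $(x_k,f(x_k))$, with $s_k>0$ and $v_k\in\partial f(x_k)$. Along convergent subsequences of $(x_k)$, the conclusion follows from the closedness of the graph of the normal cone.

Assume that $\|x_k\|\to\infty$. From $\langle x_k,v_k\rangle\ge f(x_k)-f(0)$ we get $\|v_k\|\to\infty$. Hence $s=0$ and $v_k/\|v_k\|\to v/\|v\|$. Since $v_k$ is normal at $x_k$ to the ball $[\nu\le\nu(x_k)]$, we have $\langle x_k,v_k\rangle\ge c\|x_k\|\|v_k\|$, with $c>0$ depending only on $\nu$. Thus $\langle x_k,v\rangle\to\infty$, as required. □

**Remark 2.1** Theorem 2.3 needs finite dimension. Two closed subspaces of a Hilbert space satisfy Theorem 2.1(i), but they are not regular when their sum is not closed [2].

The passage from (5) and (6) to linear regularity is standard; see Bauschke, Borwein and Li [3]. The new point is that (6) holds uniformly on an unbounded $S$ under a hypothesis on each set separately. The proof of (iv) $\Rightarrow$ (ii) uses the convexity argument behind the monotonicity of $l_f$ in [1], [26]. Condition (ii) resembles the continuity axiom for the Bregman distance of $\sigma_C$. Pauwels [21] showed, also by excluding accumulation of extreme points, that this axiom forces a compact domain to be a polytope.

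## 3 Regularity without qualification conditions

We call a nonempty closed convex set $C$ a *strong Hoffman set* if $\{C,L\}$ is regular for every affine subspace $L$ which meets $C$. By Theorem 2.1(iv), such a set is a Hoffman set.

**Proposition 3.1** Nonempty polyhedra, compact convex sets and closed convex subsets of $\mathbb R^2$ are strong Hoffman sets. So are the nonempty affine sections and the nonempty linear preimages of strong Hoffman sets.

**Proof.** The first assertion follows as in Corollary 2.2, where the line was only required to meet $C$.

Let $C$ be a strong Hoffman set and let $L,L'$ be affine subspaces with $C\cap L\cap L'\neq\emptyset$. If $x_k\in C\cap L$ and $d_{L'}(x_k)\to0$, then $d(x_k,L\cap L')\to0$ by (4). Hence $d(x_k,C\cap L\cap L')\to0$.

Let $C=A^{-1}(D)$, where $D$ is a strong Hoffman set, and let $L$ meet $C$. If $x_k\in L$ and $d_C(x_k)\to0$, then $d_D(Ax_k)\to0$, and so $d(Ax_k,D\cap A(L))\to0$. The linear surjection $A:L-L\to A(L-L)$ has a linear right inverse. Therefore $d(x_k,C\cap L)\to0$. □

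**Theorem 3.2** Every finite family of strong Hoffman sets with a common point is regular, and its intersection is a strong Hoffman set. Hence these sets form the largest class which contains the affine subspaces and in which every finite family with a common point is regular.

**Proof.** We first prove the regularity of a pair $\{C_1,C_2\}$, by induction on $\dim C_1+\dim C_2$. If the relative interiors meet, as they do when this sum is $0$, Theorem 2.3 applies.

Otherwise some hyperplane $H$ separates $C_1$ and $C_2$ and does not contain both [23, Th. 11.3]. Then

$$C_1\cap C_2\subset H,\qquad d_H\le\max(d_{C_1},d_{C_2}).$$

If $d_{C_i}(x_k)\to0$ for $i=1,2$, it follows that $d(x_k,C_i\cap H)\to0$ for $i=1,2$. The sets $C_i\cap H$ are strong Hoffman sets, and the sum of their dimensions is smaller. By induction, $d(x_k,C_1\cap C_2)\to0$.

Let now $L$ be an affine subspace meeting $C_1\cap C_2$. The pairs $\{C_2,L\}$ and $\{C_1,C_2\cap L\}$ are regular, so $\{C_1\cap C_2,L\}$ is regular too. Thus $C_1\cap C_2$ is a strong Hoffman set. Induction on the number of sets proves the first assertion. The second follows from it and the definition. □

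The induction is the facial reduction of Borwein and Wolkowicz [4], which gives error bounds on bounded sets in [13]. Theorem 2.3 supplies a last step valid on the whole space.

## 4 Systems of convex inequalities

Let $f_1,\dots,f_m:X\to\mathbb R$ be convex, and consider the system

$$f_i(x)\le0,\qquad1\le i\le m.\tag{7}$$

Denote its solution set by $S$ and put $r:=\max_i[f_i]_+$. The system *has a global error bound* if $S\ne\emptyset$ and $d_S\le\alpha r$ on $X$ for some $\alpha>0$.

*Slater's condition* means that at some point of $S$ all the nonpolyhedral $f_i$ are negative. The *basic constraint qualification* (BCQ) means that

$$N(S,x)=\sum_{i:\,f_i(x)=0}\mathbb R_+\partial f_i(x)\quad\forall\,x\in S,$$

an empty sum being $\{0\}$. For differentiable functions this is Abadie's condition.

**Theorem 4.1** Assume that $\inf f_i<0$ for every $i$. The following statements are equivalent:

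(i) for every $i$ and every affine $\ell$ with $[f_i<0]\cap[\ell<0]\ne\emptyset$, the system $f_i\le0$, $\ell\le0$ has a global error bound;

(ii) for every $i$, $l_{f_i}(0)>0$ and $[f_i\le0]$ is a Hoffman set;

(iii) every system formed by some of the inequalities (7) and finitely many affine inequalities has a global error bound, provided that it has a solution at which the chosen $f_i$ are negative.

**Proof.** (i) $\Rightarrow$ (ii) Taking $\ell=-1$ gives $l_{f_i}(0)>0$. Let $C:=[f_i\le0]$ and $t<\sigma_C(u)$. Since $[f_i<0]$ is dense in $C$, we may take $\ell=t-\langle\cdot,u\rangle$. The resulting bound, restricted to $C$, is Theorem 2.1(iii).

(ii) $\Rightarrow$ (iii) Apply Theorem 2.3 to the chosen level sets and to the polyhedron defined by the affine inequalities. Then estimate the distances to these sets using $l_{f_i}(0)>0$ and (4).

(iii) $\Rightarrow$ (i) is clear. □

In the next result, a function is called *faithful* if it is constant on every line containing a nondegenerate segment on which it is constant. Analytic functions are faithful.

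**Theorem 4.2** Let $f_1,\dots,f_m$ be Hoffman functions and let $S\ne\emptyset$.

(a) If Slater's condition holds, then (7) has a global error bound.

(b) Assume that each $f_i$ is differentiable or separable. Then (7) has a global error bound if and only if BCQ holds.

(c) Assume that each $f_i$ is faithful, and let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing. If $d_S\le\omega\circ r$ on a neighbourhood of one point of $S$, then $d_S\le\alpha(r+\omega\circ r)$ on $X$ for some $\alpha>0$.

**Proof.** (a) By (4) we may assume that some $f_i$ is nonpolyhedral. Let $f$ be the maximum of the nonpolyhedral $f_i$, and let $P$ be the solution set of the other inequalities. The polyhedron $P\times\{0\}$ meets the interior of the Hoffman set $\operatorname{epi}f$, and their intersection is $S\times\{0\}$. Theorem 2.3, used at the point $(x,0)$, gives $d_S(x)\le\alpha\max([f(x)]_+,d_P(x))$. We conclude by (4).

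For the rest of the proof, let $I_0$ be the set of those $i$ for which $f_i$ vanishes identically on $S$. For $i\notin I_0$, convexity gives $f_i<0$ on $\operatorname{ri}S$.

(b) If $d_S\le\alpha r$, then $U_X\cap N(S,x)\subset\alpha\,\partial r(x)$ for $x\in S$, by (1). The formula for the subdifferential of a maximum gives BCQ.

Conversely, assume BCQ. For each $i\in I_0$ we construct a finite polyhedral function $g_i$ such that

$$g_i\le f_i\ \text{ on }X,\qquad g_i=f_i\ \text{ and }\ \partial g_i=\partial f_i\ \text{ on }S.\tag{8}$$

If $f_i$ is differentiable, let $g_i$ be its linearization at a point of $S$. This affine minorant vanishes on $S$, so it touches $f_i$ at every point of $S$. Hence (8) holds.

Let $f_i=\sum_j\varphi_j(\langle\cdot,a_j\rangle)$. A sum of convex functions is constant on $S$ only if each term is affine on $S$. So $\varphi_j$ is affine on the interval $J_j:=\{\langle x,a_j\rangle\mid x\in S\}$. Among the left and right tangent lines of $\varphi_j$ at the points of $J_j$, at most three are distinct. Their maximum $\psi_j$ is a polyhedral minorant of $\varphi_j$, with the same values and one-sided derivatives on $J_j$. Then $g_i:=\sum_j\psi_j(\langle\cdot,a_j\rangle)$ satisfies (8).

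Put $g_i:=f_i$ for $i\notin I_0$. We claim that the system $g_i\le0$, $1\le i\le m$, still has solution set $S$. Let $y$ be a solution and let $x$ be its projection on $S$. By BCQ and (8), $y-x=\sum\lambda_iv_i$, where $\lambda_i\ge0$, $v_i\in\partial g_i(x)$, and the sum is over those $i$ with $g_i(x)=0$. Hence

$$\|y-x\|^2=\sum\lambda_i\langle y-x,v_i\rangle\le\sum\lambda_ig_i(y)\le0,$$

so $y\in S$. The new system satisfies Slater's condition, and its residual is at most $r$. Part (a) gives the conclusion.

(c) Choose $\bar x\in\operatorname{ri}S$ and $\rho>0$ such that, on $\bar x+\rho U_X$, the local bound holds and $f_i<0$ for $i\notin I_0$. Write $M:=\operatorname{aff}S=\bar x+L$, with $L$ a linear subspace.

For $i\in I_0$, faithfulness gives $f_i=0$ on $M$. Being convex, $f_i$ is then invariant under translations by $L$. So is $r_0:=\max_{i\in I_0}[f_i]_+$, taken to be $0$ if $I_0=\emptyset$. Note that $r_0\le r$, with equality on $\bar x+\rho U_X$.

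Given $x\in X$, let $v$ be the component of $x-\bar x$ in $L^\perp$. Then

$$d_M(x)=\|v\|=d_S(\bar x+v),\qquad r_0(x)=r_0(\bar x+v).$$

If $\|v\|\le\rho$, the local bound gives $d_M(x)\le\omega(r(x))$. If $\|v\|>\rho$, convexity gives $r_0(x)\ge\mu\|v\|/\rho$, where

$$\mu:=\min\{r_0(\bar x+v')\mid v'\in L^\perp,\ \|v'\|=\rho\}>0.$$

Thus $d_M\le\omega\circ r+cr$ on $X$ for some $c>0$.

Finally, $S$ is the solution set of the inequalities $f_i\le0$, $i\notin I_0$, together with finitely many affine inequalities describing $M$. This system satisfies Slater's condition. By (a), $d_S\le\alpha'(r+d_M)$ for some $\alpha'>0$. □

The class $\mathcal F$ is not stable under maxima, as Shironin's example shows [11]. We can now identify its largest stable part.

**Corollary 4.3** The Hoffman functions form the largest class of finite convex functions on Euclidean spaces which is contained in $\mathcal F$, contains the affine functions, and is stable under finite sums, finite maxima and affine substitutions.

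**Proof.** The Hoffman functions have these properties by Proposition 2.5, Theorem 4.2(a) and (3). Let $f$ belong to another such class, put $C:=\operatorname{epi}f$, and let $t<\sigma_C(u)$. The function

$$g(x,s):=\max\{f(x)-s,\ t-\langle(x,s),u\rangle\}$$

belongs to that class, and $\inf g<0$. By (3), $l_g(0)>0$. Restricting the corresponding bound to $C$ gives Theorem 2.1(iii). □

We come to the extension of Hoffman's theorem announced in the introduction.

**Theorem 4.4** Let $X$ be any normed space, let $a_1,\dots,a_N\in X^*$, and let $f_i=\sum_{j=1}^N\varphi_{ij}(\langle\cdot,a_j\rangle)$ with $\varphi_{ij}:\mathbb R\to\mathbb R$ convex. Assume that $S\neq\emptyset$.

(a) The system (7) has a global error bound if and only if BCQ holds. In particular, it has one under Slater's condition.

(b) There is always a nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$ with $\lim_{s\to0}\omega(s)=0$ such that $d_S\le\omega\circ r$ on $X$.

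(c) If the $\varphi_{ij}$ are analytic, then $d_S\le\alpha(r+r^\gamma)$ on $X$ for some $\alpha,\gamma>0$. One may take any $\gamma>0$ for which a bound $d_S\le cr^\gamma$ holds near one point of $S$.

**Proof.** The functions $f_i$ and $d_S$, their subdifferentials, and the normal cones of $S$ all pass to the finite-dimensional quotient of $X$ by $\bigcap_j\ker a_j$. By equivalence of norms we may assume that $X$ is Euclidean. The $f_i$ are Hoffman functions by Proposition 2.5, so (a) follows from Theorem 4.2(a) and (b).

For a consistent analytic system, Łojasiewicz's inequality gives, on each compact set, a bound $d_S\le cr^\gamma$ with some $c,\gamma>0$ [16, Th. 2.2]. Hence (c) follows from Theorem 4.2(c).

(b) In $X\times\mathbb R^{mN}$ consider the sets

$$C_{ij}:=\{(x,t)\mid\varphi_{ij}(\langle x,a_j\rangle)\le t_{ij}\},\qquad P:=\Big\{(x,t)\ \Big|\ \sum_jt_{ij}\le0\ \ \forall i\Big\}.$$

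They are strong Hoffman sets by Proposition 3.1, and their intersection $T$ projects onto $S$. For $x\in X$, the point $z(x):=\big(x,(\varphi_{ij}(\langle x,a_j\rangle))_{i,j}\big)$ lies in every $C_{ij}$ and satisfies $d_P(z(x))\le\sqrt m\,r(x)$. By Theorem 3.2, $r(x_k)\to0$ implies $d_S(x_k)\le d_T(z(x_k))\to0$.

Therefore $\omega(s):=\sup\{d_S(x)\mid r(x)\le s\}$ tends to $0$ with $s$. Moving $x$ towards its projection on $S$ and using the convexity of $r$, we get $\lambda\omega(s)\le\omega(\lambda s)$ for $0<\lambda\le1$. Hence $\omega$ is finite everywhere. □

**Remark 4.1** The proof of (b) also works for $\varphi_{ij}\in\Gamma(\mathbb R)$, at the points where $r$ is finite. Suppose moreover that some $\bar x$ satisfies $f_i(\bar x)<0$ and $\langle\bar x,a_j\rangle\in\operatorname{int}(\operatorname{dom}\varphi_{ij})$ for all $i,j$. Then Theorem 2.3 applies to the same sets and gives the linear bound. This covers entropy and logarithmic constraints.

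Functions of two variables cannot be allowed. The inequality $\sqrt{x_1^2+x_2^2}-x_1-1\le0$ is strictly feasible, but $d_S$ is unbounded on $[r\le s]$ for every $s>0$.

For geometric programs the constant can be given explicitly. The coefficients of the posynomials enter it only through the margin in Slater's condition.

**Proposition 4.5** Let $J_1,\dots,J_m$ be a partition of $\{1,\dots,N\}$ into nonempty sets, and let

$$f_i(x)=\log\sum_{j\in J_i}\exp(\langle x,a_j\rangle+b_j),\qquad g:=\max_if_i.$$

Assume that $\theta:=\inf e^{g}<1$, and let $\kappa$ be as in (4). Then

$$d_S\le\frac{\kappa}{1-\theta}\,r\quad\text{on }X.$$

The factor $1/(1-\theta)$ cannot be improved.

**Proof.** Let $g(x)>0>g(\bar x)$. The linear system in $h$

$$\langle h,a_j\rangle\le\exp\langle\bar x-x,a_j\rangle-1,\qquad1\le j\le N,$$

is solved by $\bar x-x$, and $h=0$ violates it by at most $1$. By (4), it has a solution with $\|h\|\le\kappa$. If $f_i(x)=g(x)$, then

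$$\langle h,\nabla f_i(x)\rangle=\sum_{j\in J_i}e^{\langle x,a_j\rangle+b_j-f_i(x)}\langle h,a_j\rangle\le e^{f_i(\bar x)-f_i(x)}-1\le e^{g(\bar x)}-1.$$

Hence $\kappa\|v\|\ge1-e^{g(\bar x)}$ for every $v\in\partial g(x)$. By (2), $l_g(0)\ge(1-\theta)/\kappa$. Equality holds for $g(x)=\log(\theta+e^{-x})$ on $\mathbb R$, with $\kappa=1$. □

For convex quadratic functions, Theorem 4.4(a) is due to Luo and Luo [15] and W. Li [12], and the Hölder bound to Wang and Pang [25], who give an explicit exponent. The necessity of BCQ is classical; see [10], [12]. Local moduli which can be inserted in Theorem 4.2(c) are computed in [27].

Tseng [24] proved that feasible separable convex programs have no duality gap. For finite functions, Theorem 4.4(b) is a metric strengthening of this fact. Indeed, applying it with the additional inequality $f_0(x)-t\le0$, where $f_0$ is the objective, shows that the value function is lower semicontinuous at $0$.

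## 5 Conic systems

By Corollary 2.2, a closed convex cone is a Hoffman set only if it is polyhedral. For conic systems a condition at infinity is therefore unavoidable, and we now determine it.

Let $K\subset Y$ be a closed convex cone with polar $K^\circ$. Following Lourenço [13], $K$ is *amenable* if for every face $F$ there is $c>0$ such that $d_F\le c\,d_K$ on $\operatorname{span}F$. The positive semidefinite cone is amenable, and so is every hyperbolicity cone [14].

Let $A:X\to Y$ be linear, let $b\in Y$, and put

$$S:=\{x\mid Ax+b\in K\},\qquad r(x):=d_K(Ax+b).$$

We assume that $S\ne\emptyset$, so that $S_\infty=A^{-1}(K)$. Here BCQ at $x\in S$ means that $N(S,x)=A^*N(K,Ax+b)$.

**Theorem 5.1** Let $K$ be amenable. The following statements are equivalent:

(i) $d_S\le\alpha r$ on $X$ for some $\alpha>0$;

(ii) $A^*(K^\circ)$ is closed and BCQ holds at every point of $S$;

(iii) $A^*(K^\circ)$ is closed and BCQ holds at some point of $\operatorname{ri}S$.

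In particular, if $Ax+b\in\operatorname{ri}K$ for some $x$, then (i) holds if and only if $A^*(K^\circ)$ is closed.

We first establish an estimate which will be used twice.

**Lemma 5.2** If $K$ is amenable and BCQ holds at $\bar x\in\operatorname{ri}S$, then there is $c>0$ such that

$$d_S(x)\le c\,r(x)+c\min\{1,r(x)\}\,d(x-\bar x,S_\infty)\quad\forall\,x\in X.\tag{9}$$

**Proof.** Put $e:=A\bar x+b$ and $M:=\operatorname{aff}S$. Let $F$ be the face of $K$ with $e\in\operatorname{ri}F$. Since $e\in\operatorname{ri}(A(S)+b)$, we have $A(S)+b\subset F$, and so $A(M)+b\subset\operatorname{span}F$.

By BCQ, every $v\in(M-\bar x)^\perp=N(S,\bar x)$ has the form $A^*y$ with $y\in N(K,e)$. By (1),

$$\langle x-\bar x,v\rangle=\langle Ax+b-e,y\rangle\le\|y\|\,r(x).$$

Applying this to the vectors of an orthonormal basis of $(M-\bar x)^\perp$ and to their opposites, we get $d_M\le c_1r$.

Let $x'$ be the projection of $x$ on $M$, and put $y':=Ax'+b$ and $\varepsilon:=d_F(y')$. Since $r(x')\le(1+c_1\|A\|)r(x)$, amenability gives $\varepsilon\le c_2r(x)$. Fix $\rho>0$ with $(e+\rho U_Y)\cap\operatorname{span}F\subset F$. Then $y'+(\varepsilon/\rho)e\in F$.

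Let $h$ be the projection of $x-\bar x$ on $S_\infty$, and put

$$\lambda:=\frac{\varepsilon}{\varepsilon+\rho},\qquad z:=(1-\lambda)x'+\lambda(\bar x+h).$$

Then $Az+b=(1-\lambda)\big(y'+(\varepsilon/\rho)e\big)+\lambda Ah\in K$, so $z\in S$. Moreover,

$$\|x-z\|\le d_M(x)+\lambda\,d(x-\bar x,S_\infty).$$

As $\lambda\le\min\{1,c_2r(x)/\rho\}$, this gives (9). □

**Proof of Theorem 5.1.** (i) $\Rightarrow$ (ii) For $x\in S$, (1) gives

$$U_X\cap N(S,x)\subset\alpha\,\partial r(x)\subset A^*N(K,Ax+b).$$

The inclusion $A^*N(K,Ax+b)\subset N(S,x)$ is always true, so BCQ holds.

Fix $\bar x\in S$ and $h\in X$. For $s>0$ we have $r(\bar x+sh)\le s\,d_K(Ah)$. So there is $x_s\in S$ with $\|h-s^{-1}(x_s-\bar x)\|\le\alpha\,d_K(Ah)$. The cluster points of $s^{-1}(x_s-\bar x)$ as $s\to\infty$ lie in $S_\infty$. Hence the homogeneous system $Ah\in K$ satisfies (i), and therefore BCQ at $0$. This says that $A^*(K^\circ)=N(S_\infty,0)$, which is closed.

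(ii) $\Rightarrow$ (iii) is clear.

(iii) $\Rightarrow$ (i) The polar of $S_\infty$ is $\operatorname{cl}A^*(K^\circ)=A^*(K^\circ)$. If $h\in S_\infty$ and $v\in N(S_\infty,h)$, it follows that $v=A^*y$ with $y\in K^\circ$ and $\langle Ah,y\rangle=\langle h,v\rangle=0$. Thus the homogeneous system satisfies BCQ at each of its solutions.

Lemma 5.2, applied to that system, gives a linear error bound on $U_X$. By homogeneity there is $\beta>0$ such that $d(h,S_\infty)\le\beta\,d_K(Ah)$ for all $h\in X$.

Let now $\bar x$ be the point given by (iii), and put $e:=A\bar x+b$. Then $d(x-\bar x,S_\infty)\le\beta(r(x)+\|e\|)$. Inserting this in (9), we obtain

$$d_S\le c\,\big(1+\beta+\beta\|e\|\big)\,r.$$

For the last assertion, BCQ holds at every point of $S$ when $A(X)+b$ meets $\operatorname{ri}K$, by [23, Th. 23.9]. □

Thus, among strictly feasible systems over an amenable cone, the existence of a global error bound does not depend on $b$.

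Sufficient conditions for linear matrix inequalities were given by Deng and Hu [7], and the ice-cream cone was studied by Ng and Yang [17]. That an error bound passes to the recession system is known; see Burke and Deng [5]. The reduction to the minimal face in Lemma 5.2 follows the method of [13]. Criteria for the closedness of $A^*(K^\circ)$, which are necessary and sufficient for the semidefinite cone, are due to Pataki [20].
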